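# A particle in a multiscale logarithmic potential: the GREM free energy by Gaussian comparison, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Bouchaud found by the replica method that a particle in a Gaussian potential with multiscale logarithmic correlations has the free energy of Derrida's Generalized Random Energy Model (GREM), to leading order as the sample radius $R$ grows. We give a short proof. Points of the sample are expanded in digits, and the potential is compared with a sum of independent digit energies from below and with a tree from above. The errors are uniform in the dimension $N$. This covers both the original order of limits, $N\to\infty$ and then $R\to\infty$, and the conjectured case of fixed $N\ge1$. For any superposition of logarithmic potentials, with a discrete or continuous spectrum of scales, we also obtain the overlap function and the typical multifractality exponents. Subleading corrections are not treated.

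## 1 Introduction

Derrida's GREM [1] is the basic example of a system which freezes in stages, one level of a tree after another. Fyodorov and Bouchaud [2] showed how the same thermodynamics can arise in Euclidean space, from a Gaussian potential with translation invariant, isotropic increments. Their potential is a superposition of logarithmically correlated fields whose cutoffs are powers of the sample radius $R$. They started from the replica solution at $N=\infty$ [3], let $R\to\infty$, and recognized the GREM free energy and overlap function. They conjectured that the answer is the same in every finite dimension.

Three lines of rigorous work bear on this result. On trees, the free energy was established in [4, 5]. The argument closest to ours is that of Giardinà and Starr [6]. They bound the GREM from above using Ruelle cascades, and from below by independent Random Energy Models (REM), which they solve by concentration and an induction on the temperature.

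In low dimension, Arguin and Zindy [7] treated a two-level field on the circle. Ouimet [8], building on [9], treated the planar free field with finitely many variance levels as a rigorous counterpart of [2]. These proofs first count the high points of the field by a multiscale analysis, and then optimize over their height.

In high dimension, the available route passes through a Parisi formula. Klimovsky [10] began this programme and announced the formula of [3] for the ball. Ben Arous and Kivimae [11] proved such a formula for harmonically confined elastic manifolds, by Guerra's interpolation and the cavity method.

Here we prove the result of [2], together with its conjectured finite-dimensional form, by a single argument. It needs no Parisi formula, probability cascade, count of high points or second moment estimate. It does not assume the solution of the GREM or of the REM. The mean free energy follows from Gaussian integration by parts and the expected size of the largest of $m$ independent Gaussian variables.

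Most of the tools are old. Comparison of logarithmic fields with trees goes back to Kahane [12], and a recent use for a two-level field is in [13]. Passing to a well separated subset is the standard device for Gaussian lower bounds. Fractional moments on trees go back to Kahane and Peyrière [14]. The variational form of our upper bound, and the idea of decoupling the levels in the lower bound, are in [6]. The overlap is found by the perturbation method of Bovier and Kurkova [5], used for non-hierarchical fields in [7, 8]. Our contribution is to make the comparisons directly in the ball with errors independent of $N$, and to reduce the evaluation of each comparison model to a few lines.

Section 2 contains two general Gaussian estimates. Section 3 defines the landscape, states the result, and derives the free energy and the multifractality exponents. Section 4 discusses the scope of the argument. The overlap function is computed in the Appendix.

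## 2 Free energy of a particle in a Gaussian potential

### 2.1 General setting

We measure distances in $\mathbb R^N$ by $\|r\|=|r|/\sqrt N$ and write $B_\rho=\{\|r\|\le\rho\}$. The volume of $B_\rho$ is $\omega_N\rho^N$, where
$$2^N\le\omega_N\le5^N .$$
Indeed, $B_1$ contains $[-1,1]^N$, and its indicator is at most $e^{(N-|r|^2)/2}$.

Let $\mathcal A$ be a maximal subset of $B_\rho$ with mutual distances at least $\varepsilon$. The balls of radius $\varepsilon$ around its points cover $B_\rho$, and the open balls of radius $\varepsilon/2$ are disjoint. Comparing volumes gives
$$(\rho/\varepsilon)^N\le|\mathcal A|\le(1+2\rho/\varepsilon)^N. \tag{1}$$

For a centred Gaussian field $H$ on a compact set $A$ of positive volume, and $\beta=1/T>0$, put
$$Z_A(H)=\int_Ae^{-\beta H(r)}dr,\qquad D_H(r,s)=\tfrac12\,\mathbb E\,(H(r)-H(s))^2 .$$
We call $D_H$ the structure function. Brackets $\langle\cdot\rangle$ denote the average over two independent points $r,s$ with the Gibbs density $e^{-\beta H}/Z_A(H)$.

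Each field below is continuous, or constant on finitely many measurable cells, or a sum of two such fields. By Fernique's theorem [15], $\sup|H|$ then has all exponential moments. This justifies the exchanges of derivatives and integrals that follow.

Let $H_t$ be a linear combination of jointly Gaussian fields, with coefficients depending smoothly on $t$. Put $C(r,s)=\mathbb E\,\dot H_t(r)H_t(s)$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\ln Z_A(H_t)=-\beta\,\mathbb E\langle\dot H_t(r)\rangle=\beta^2\,\mathbb E\langle C(r,r)-C(r,s)\rangle .$$
Since $\partial_tD_{H_t}=C(r,r)+C(s,s)-C(r,s)-C(s,r)$, symmetry in $r,s$ turns this into
$$\frac d{dt}\mathbb E\ln Z_A(H_t)=\frac{\beta^2}2\,\mathbb E\langle\partial_tD_{H_t}(r,s)\rangle. \tag{2}$$
Now take $H_t=\sqrt t\,H+\sqrt{1-t}\,U$ with $H$ and $U$ independent, so that $\partial_tD_{H_t}=D_H-D_U$. Integrating over $0<t<1$, we obtain
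$$D_H\le D_U+\varepsilon\ \text{ on }A\times A\quad\Longrightarrow\quad\mathbb E\ln Z_A(H)\le\mathbb E\ln Z_A(U)+\tfrac12\beta^2\varepsilon. \tag{3}$$
This is the Sudakov–Fernique inequality at positive temperature, as in [16].

### 2.2 Independent energies

The free energy of the REM is expressed by the function equal to $1+h^2$ for $0\le h\le1$ and to $2h$ for $h\ge1$. We denote it by $\psi$ and note its two variational forms:
$$\psi(h)=\min_{0<x\le1}\Big(\frac1x+xh^2\Big)=\max_{0\le\theta\le1}\big(1-\theta^2+2\theta h\big). \tag{4}$$

Throughout, the letter $\gamma$, with any labels, denotes independent standard Gaussian variables. Fix $h\ge0$, and let $L\to\infty$ with $\ln M\ge(1-o(1))L$. We claim that
$$\mathbb E\ln\sum_{i=1}^Me^{h\sqrt{2L}\,\gamma_i}\ge(\psi(h)-o(1))\,L. \tag{5}$$

The case $h=0$ is trivial. Otherwise put $\theta=\min(h,1)$ and form $J=\lfloor M^{1-\theta^2}\rfloor$ disjoint groups of $m=\lfloor M^{\theta^2}\rfloor$ indices. Keep only the largest term in each group. By the inequality of arithmetic and geometric means, the left side of (5) is at least
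$$\ln J+h\sqrt{2L}\;\mathbb E\max_{i\le m}\gamma_i .$$
Since $\mathbb E\max_{i\le m}\gamma_i\sim\sqrt{2\ln m}$, this is at least $(1-\theta^2+2\theta h-o(1))L$, which proves (5).

## 3 The multiscale landscape

### 3.1 Definition of the model and statement of the result

The particle is confined to $B_R$ and feels a continuous centred Gaussian potential $V=V_{N,R}$. We write
$$Z=Z_{B_R}(V),\qquad F_N=-T\,\mathbb E\ln Z,\qquad\Lambda=N\ln R .$$
From now on, $o(1)$ denotes a quantity which tends to zero as $R\to\infty$, **uniformly in $N$ and in the points of $B_R$ involved**. In particular, $O(N)=o(\Lambda)$.

The landscape of [2] is specified by a constant $a>0$ and a finite positive measure $\mu$ on $[0,1]$, the spectrum of scales:
$$D_V(r,s)=N\phi_R\big(\tfrac12\|r-s\|^2\big),\qquad\phi_R(u)=\int\ln\frac{u+a^2+R^{2\nu}}{a^2+R^{2\nu}}\,\mu(d\nu). \tag{6}$$
Let $y(r,s)$ be the number $\ln\|r-s\|/\ln R$ truncated to $[0,1]$, with $y(r,r)=0$. For $r,s\in B_R$, the numerator in (6) lies between $\frac12$ and $3+a^2$ times $R^{2\max(y,\nu)}$. Consequently
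$$D_V(r,s)=2\Lambda\,\big[\Phi(y(r,s))+o(1)\big], \tag{7}$$
where $\Phi(y)=\int(y-\nu)_+\,\mu(d\nu)$ is convex.

We take (7) as our hypothesis, allowing **any continuous non-decreasing $\Phi$ on $[0,1]$ with $\Phi(0)=0$**. If the potential is given only in some dimensions, $N$ ranges over those. The hypothesis includes every potential with the general scaling form of [2],
$$\phi_R(u)=f(0)-f(u),\qquad f(u)=-2\ln R\;\Phi\Big(\frac{\ln(u+a^2)}{2\ln R}\Big),$$
where $\Phi$ is extended continuously beyond $[0,1]$. Indeed, the argument of $\Phi$ here equals $y(r,s)+o(1)$.

Let $\check\Phi$ be the greatest convex minorant of $\Phi$. It is continuous and non-decreasing, agrees with $\Phi$ at $0$ and $1$, and is affine on each interval where $\check\Phi<\Phi$. Denote its right derivative by $\sigma^2$, with $\sigma\ge0$, and set
$$P(\beta)=\int_0^1\psi(\beta\sigma(y))\,dy,\qquad X(y)=\min\Big(1,\frac T{\sigma(y)}\Big)\quad(0\le y<1). \tag{8}$$
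We extend $X$ by $1$ for $y<0$ and by $0$ for $y\ge1$.

**Theorem.** *Assume (7) and fix $T>0$.*

*(i) As $R\to\infty$, uniformly in $N$,*
$$-\frac{F_N}{TN\ln R}\longrightarrow P(\beta).$$

*(ii) Suppose that $D_V=N\phi_R(\frac12\|r-s\|^2)$ for all $N$, with $\phi_R$ concave and independent of $N$. Then $F_\infty=\lim_{N\to\infty}F_N/N$ exists for every $R$, and $-F_\infty/(T\ln R)\to P(\beta)$ as $R\to\infty$.*

*(iii) Let $y_0=\max\{y:\Phi(y)=0\}$, and suppose that $\Phi$ is strictly increasing on $[y_0,1]$. At every continuity point $\nu$ of $X$, as $R\to\infty$ and uniformly in $N$,*
$$\mathbb E\big\langle\mathbf 1\{\|r-s\|>R^\nu\}\big\rangle\longrightarrow X(\nu).$$

The model (6) satisfies all these assumptions, whatever $\mu$ is. The condition in (iii) holds for every convex $\Phi$. The concavity in (ii) holds for every continuous $\phi_R$ which defines a field on all of $\mathbb R^N$ for all $N$, since such a function is a positive mixture of $u$ and the functions $1-e^{-k^2u}$ [17].

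Let us write out the formulae of [2]. For convex $\Phi$ we have $\sigma^2=\Phi'$. With $\nu_*$ the length of the interval $\{y\in[0,1):\Phi'(y)\le T^2\}$, Eq. (8) reads
$$P=\nu_*+\frac{\Phi(\nu_*)}{T^2}+\frac2T\int_{\nu_*}^1\sqrt{\Phi'(y)}\,dy .$$
This is the free energy of the continuous hierarchy. It includes the high-temperature phase, $\nu_*=1$, and the completely frozen phase, $\nu_*=0$.

For a discrete spectrum $\mu=\sum_{i=1}^Kg_i^2\delta_{\nu_i}$ with $0\le\nu_K<\dots<\nu_1<\nu_0=1$, put $T_i^2=g_i^2+\dots+g_K^2$, $T_0=\infty$ and $T_{K+1}=0$. Then $\sigma=T_i$ and $X=\min(1,T/T_i)$ on $[\nu_i,\nu_{i-1})$, while $\sigma=0$ below $\nu_K$. For $T_{p+1}\le T<T_p$ we find the $K$-level GREM expression
$$P=\nu_p+\frac2T\sum_{i\le p}(\nu_{i-1}-\nu_i)T_i+\frac1{T^2}\sum_{i>p}(\nu_{i-1}-\nu_i)T_i^2 .$$

### 3.2 Derivation of the free energy

Fix an integer $n$ and put $b=R^{1/n}$, with $R$ so large that $b\ge2$. We attach to a point $r$ a word of $n$ vector digits $\xi_1,\dots,\xi_n$ such that $r\approx\sum_jb^j\xi_j$. For two points, $k(r,s)$ denotes the highest position at which their digits differ, and $k=0$ if their words coincide. We first let $R\to\infty$ and then $n\to\infty$.

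**Lower bound.** Take the digits from a maximal $3/b$-separated subset $\mathcal A$ of $B_{1/2}$. By (1), $|\mathcal A|\ge(b/6)^N$. Let $A$ be the set of points
$$r=z+\sum_{j=1}^nb^j\xi_j,\qquad z\in B_{1/2},\quad\xi_j\in\mathcal A .$$
For $0\le k\le n$ we have $\|z+\sum_{j\le k}b^j\xi_j\|\le\frac12(1+b+\dots+b^k)\le b^k$. Hence $A\subset B_R$. Moreover, if $k=k(r,s)\ge1$, then
$$\|r-s\|\ge b^k\cdot\frac3b-2b^{k-1}=R^{(k-1)/n}. \tag{9}$$
Thus $A$ is a disjoint union of balls, one for each word, each of volume $2^{-N}\omega_N\ge1$.

On $A$, give every digit its own independent energy:
$$U(r)=\sum_{j=1}^n\sqrt{2\Lambda\check\Delta_j}\;\gamma_j(\xi_j),\qquad\check\Delta_j=\check\Phi\big(\tfrac jn\big)-\check\Phi\big(\tfrac{j-1}n\big).$$
Only positions $j\le k=k(r,s)$ contribute to $D_U(r,s)$. So $D_U=0$ when $k=0$. When $k\ge1$, Eqs. (7) and (9) give
$$D_U\le2\Lambda\check\Phi\big(\tfrac kn\big)\le2\Lambda\Big[\Phi\big(\tfrac{k-1}n\big)+\max_j\check\Delta_j\Big]\le D_V+2\Lambda\Big[\max_j\check\Delta_j+o(1)\Big].$$

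The partition function of $U$ factorizes:
$$Z_A(U)=2^{-N}\omega_N\prod_{j=1}^n\ \sum_{\xi\in\mathcal A}e^{-\beta\sqrt{2\Lambda\check\Delta_j}\,\gamma_j(\xi)} .$$
Use $Z\ge Z_A(V)$, then (3), and then (5) for each factor with $L=\Lambda/n$. This yields
$$\Lambda^{-1}\mathbb E\ln Z\ge\frac1n\sum_{j=1}^n\psi\Big(\beta\sqrt{n\check\Delta_j}\Big)-\beta^2\max_j\check\Delta_j-o(1).$$
The function $w\mapsto\psi(\beta\sqrt w)$ is concave, being a minimum of affine functions by (4). Also, $n\check\Delta_j$ is the mean of $\sigma^2$ over $[\frac{j-1}n,\frac jn]$. By Jensen's inequality, the first term on the right is at least $P(\beta)$. Since $\max_j\check\Delta_j\to0$ as $n\to\infty$, we conclude that
$$\Lambda^{-1}\mathbb E\ln Z\ge P(\beta)-o(1). \tag{10}$$

**Upper bound.** We show that, for every non-increasing function $x:[0,1)\to(0,1]$,
$$\Lambda^{-1}\mathbb E\ln Z\le\int_0^1\frac{dy}{x(y)}+\beta^2\int_0^1x\,d\Phi+o(1). \tag{11}$$

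This time take the digits from a maximal $1/b$-separated subset $\mathcal A$ of $B_1$, so that $|\mathcal A|\le(3b)^N$. Every point of $B_{b^j}$ is within $b^{j-1}$ of $b^j\mathcal A$. For $r\in B_R$ we can therefore choose $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn so that
$$\Big\|r-\sum_{j>k}b^j\xi_j\Big\|\le b^k,\qquad0\le k\le n .$$
At each step we take the first admissible digit in a fixed ordering of $\mathcal A$. The points with a given word then form a measurable set of volume at most $\omega_N$. Furthermore $\|r-s\|\le2b^{k(r,s)}$, so that $y(r,s)\le k(r,s)/n+o(1)$.

Define a tree potential by
$$U(r)=\sum_{j=1}^n\sqrt{2\Lambda\Delta_j}\;\gamma_j(\xi_j,\dots,\xi_n),\qquad\Delta_j=\Phi\big(\tfrac jn\big)-\Phi\big(\tfrac{j-1}n\big).$$
Its structure function is $D_U=2\Lambda\Phi(k/n)$, and (7) gives $D_V\le D_U+o(\Lambda)$. Summing over all words, $Z_{B_R}(U)\le\omega_NS_n$, where
$$S_0=1,\qquad S_j=\sum_{\xi\in\mathcal A}e^{-\beta\sqrt{2\Lambda\Delta_j}\,\gamma(\xi)}\,S_{j-1}^{(\xi)} .$$
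Here the $S_{j-1}^{(\xi)}$ are independent copies of $S_{j-1}$, independent of the $\gamma(\xi)$. By (3), $\mathbb E\ln Z\le\mathbb E\ln S_n+o(\Lambda)$.

Put $x_0=1$ and $x_j=x(\frac{j-1}n)$. For positive $c_i$ we have $(\sum c_i)^{x_j}\le\sum c_i^{x_j}$. Together with Jensen's inequality, which applies because $x_j\le x_{j-1}$, this gives
$$\mathbb ES_j^{x_j}\le|\mathcal A|\,e^{\beta^2x_j^2\Lambda\Delta_j}\,\mathbb ES_{j-1}^{x_j}\le|\mathcal A|\,e^{\beta^2x_j^2\Lambda\Delta_j}\big(\mathbb ES_{j-1}^{x_{j-1}}\big)^{x_j/x_{j-1}} .$$
Take logarithms, divide by $x_j$ and sum over $j$. Since $\ln|\mathcal A|\le\Lambda/n+o(\Lambda)$, we obtain
$$\mathbb E\ln S_n\le\frac1{x_n}\ln\mathbb ES_n^{x_n}\le\Lambda\sum_{j=1}^n\Big(\frac1{nx_j}+\beta^2x_j\Delta_j\Big)+o(\Lambda).$$
As $x$ is non-increasing with total variation at most one,
$$\sum_j\frac1{nx_j}\le\int_0^1\frac{dy}x,\qquad\sum_jx_j\Delta_j\le\int_0^1x\,d\Phi+\max_j\Delta_j .$$
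Letting $n\to\infty$ proves (11).

**The bounds agree.** The function $\Phi-\check\Phi$ vanishes at $0$ and $1$, and $X$ is constant on each interval where it is positive. Integration by parts gives $\int X\,d(\Phi-\check\Phi)=-\int(\Phi-\check\Phi)\,dX=0$. Since $X(y)$ is the minimizer in (4) for $h=\beta\sigma(y)$,
$$\int_0^1\frac{dy}X+\beta^2\int_0^1X\,d\Phi=\int_0^1\Big(\frac1X+X\beta^2\sigma^2\Big)dy=P(\beta). \tag{12}$$
Eqs. (10)–(12) prove part (i).

**The limit $N\to\infty$ at fixed $R$.** Because (i) is uniform in $N$, part (ii) requires only the existence of $F_\infty$. This follows from the superadditivity argument of Guerra and Toninelli [18]; compare [10].

For $N=N_1+N_2$, the ball $B_R$ in $\mathbb R^N$ contains the product of the balls $B_R$ in $\mathbb R^{N_1}$ and $\mathbb R^{N_2}$. On this product, compare $V$ with the sum of two independent potentials, one on each factor. With $u_i=|r_i-s_i|^2/(2N_i)$, the sum has structure function
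$$N_1\phi_R(u_1)+N_2\phi_R(u_2)\le N\phi_R\Big(\frac{N_1u_1+N_2u_2}N\Big)=D_V .$$
By (3), $\mathbb E\ln Z$ is superadditive in $N$. Taking $U=0$ in (3) shows that it is at most a constant times $N$. Fekete's lemma now gives a finite limit of $N^{-1}\mathbb E\ln Z$, which proves (ii).

### 3.3 Moments of the Boltzmann–Gibbs measure

Subtracting $V(0)$ from $V$ changes neither $F_N$ nor the Gibbs measure, so assume $V(0)=0$. Expand the field as $V(r)=\sum_i\gamma_ie_i(r)$ with deterministic functions $e_i$. The Gaussian Poincaré inequality $\operatorname{Var}G\le\mathbb E|\nabla G|^2$ [15] gives
$$\operatorname{Var}\ln Z\le\beta^2\,\mathbb E\sum_i\langle e_i\rangle^2\le\beta^2\sup_r\mathbb EV(r)^2=O(\Lambda).$$
Hence $\Lambda^{-1}\ln Z\to P(\beta)$ in $L^2$, uniformly in $N$.

Write $Z(\beta)$ to display the temperature. The Gibbs density $p_\beta$ has moments $m_q=\int p_\beta^q\,dr=Z(q\beta)/Z(\beta)^q$. The fields $V$ and $-V$ have the same law, and the logarithm of the sample volume is $\Lambda(1+o(1))$. Therefore, for every real $q$,
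$$-\Lambda^{-1}\ln m_q\longrightarrow\tau_q=qP(\beta)-P(|q|\beta) \tag{13}$$
in $L^2$, uniformly in $N$. These are the typical multifractality exponents of [2].

## 4 Discussion and conclusion

The proof shows why the dimension drops out. By (1), covering a ball and packing it require alphabets whose sizes differ by a factor $e^{O(N)}$. This is negligible against the entropy $(N/n)\ln R$ of one digit, however large $N$ is. The two geometries also match the two forms of $\psi$ in (4): covering produces the minimum, and packing produces the maximum. The Parisi function appears as the sequence of exponents in the fractional moments, and its monotonicity is the condition needed for Jensen's inequality.

Since only (7) is used in part (i), exact isotropy and translation invariance play no role there. For the same reason, the method cannot reach the corrections of order one to $F_\infty$ computed in [2], which depend on the model, or the finite-$R$ formula of [3]. We make no claim about those, or about the dynamical conjectures of [2].

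## Appendix: The overlap function

We prove part (iii) by perturbing the potential on the scales above $R^\nu$. Only the upper bound (11) is needed for the perturbed potential.

**The perturbation.** Fix $\nu\in[0,1]$, and put $\eta=R^{\nu-1}$ and $\ell=\ln R\ge1$. For $r\in B_R$ let $\tilde r=(1-\eta)r+\eta z$, with $z$ uniform in $B_R$. Define $\tilde s$ likewise with an independent copy of $z$, even when $s=r$. An overline denotes the average over these auxiliary points. Set
$$H_t(r)=V(r)+t\,\overline{V(\tilde r)},\qquad|t|<1 .$$

The point $\tilde r$ lies in $B_R$, is uniform in a ball of radius $R^\nu$, and is within $2R^\nu$ of $r$. For any $s\in B_R$, the event $\|\tilde r-s\|<R^\nu/\ell$ thus has probability at most $\ell^{-N}\le1/\ell$. Outside this event, the triangle inequality gives
$$\frac1{1+2\ell}\le\frac{\|\tilde r-s\|}{\max(\|r-s\|,R^\nu)}\le3 .$$
It follows that, for every continuous function $\chi$ on $[0,1]$,
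$$\overline{\chi(y(\tilde r,s))}=\chi\big(\max(y(r,s),\nu)\big)+o(1). \tag{14}$$

Expanding the square in the definition of the structure function, we find $D_{H_t}(r,s)=K_t(r,s)-\frac12K_t(r,r)-\frac12K_t(s,s)$, where
$$K_t(r,s)=D_V(r,s)+t\,\overline{D_V(\tilde r,s)}+t\,\overline{D_V(r,\tilde s)}+t^2\,\overline{D_V(\tilde r,\tilde s)} .$$
Write $y=y(r,s)$. By (7) and (14), applied twice in the last term, each of the three averages equals $2\Lambda[\Phi(\max(y,\nu))+o(1)]$. Hence, coefficient by coefficient in $t$,
$$D_{H_t}=2\Lambda\big[\Phi(y)+(2t+t^2)\Psi(y)+o(1)\big],\qquad\Psi(y)=\Phi(\max(y,\nu))-\Phi(\nu). \tag{15}$$
So $H_t$ satisfies (7), with $d\Phi$ multiplied by $(1+t)^2$ on $[\nu,1]$.

**Scales above $y_0$.** Put
$$G_R(v)=\mathbb E\big\langle\mathbf 1\{\|r-s\|>R^v\}\big\rangle,\qquad Q(t)=\Lambda^{-1}\mathbb E\ln Z_{B_R}(H_t),$$
where the brackets refer to $V$. By (2) and (15),
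$$Q'(0)=2\beta^2\,\mathbb E\langle\Psi(y(r,s))\rangle+o(1)=2\beta^2\int_\nu^1G_R\,d\Phi+o(1).$$
The function $Q$ is convex by Hölder's inequality. Bound $Q(t)$ from above by (11) with the unperturbed choice $x=X$, and $Q(0)$ from below by (10). Using (12), we get
$$tQ'(0)\le Q(t)-Q(0)\le\beta^2(2t+t^2)\int_\nu^1X\,d\Phi+o(1).$$
Divide by $t$, let $R\to\infty$, and then let $t\to0$ from each side. This yields
$$\int_\nu^1G_R\,d\Phi=\int_\nu^1X\,d\Phi+o(1)\qquad\text{for every }\nu\in[0,1]. \tag{16}$$

Let $\nu\in(y_0,1)$ be a continuity point of $X$. For small $\varepsilon$, the intervals $[\nu-\varepsilon,\nu]$ and $[\nu,\nu+\varepsilon]$ have positive $d\Phi$-measure. Since $G_R$ is non-increasing, $G_R(\nu)$ lies between its $d\Phi$-averages over these two intervals. By (16), those averages converge to the corresponding averages of $X$. Letting $\varepsilon\to0$ gives $G_R(\nu)\to X(\nu)$.

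**The remaining scales.** Let $\nu<y_0$, with negative values allowed, so that $X(\nu)=1$. From $2p_\beta(r)p_\beta(s)\le p_\beta(r)^2+p_\beta(s)^2$ we obtain
$$\big\langle\mathbf 1\{\|r-s\|\le R^\nu\}\big\rangle\le\omega_NR^{N\nu}m_2. \tag{17}$$
Replacing $x$ by $x/2$ in (4) shows that $\psi(2h)\le2\psi(h)$. Also $\sigma=0$ on $[0,y_0)$. Therefore
$$\tau_2=\int_0^1\big[2\psi(\beta\sigma)-\psi(2\beta\sigma)\big]dy\ge y_0>\nu .$$
By (13), the right side of (17) tends to zero in probability, uniformly in $N$. The left side is at most one, so $G_R(\nu)\to1$.

Finally, for $\nu>1$ we have $G_R(\nu)=0$ as soon as $R^\nu\ge2R$. The monotone functions $G_R$ thus converge to $X$ on a dense set, and hence at all continuity points of $X$. This proves (iii). Equivalently, the averaged law of $\ln\|r-s\|/\ln R$ converges to $\Pi=-dX$, the overlap distribution of [2].
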